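# On Removing the Tragedy of the Commons by Scheduling: Fair Share and a Network Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Selfish users who split their traffic over heterogeneous $M/M/1$ servers overload the fast ones. We ask whether the servers can remove this Tragedy of the Commons (ToC) by changing only their order of service. No payments are allowed, and a server knows only its own speed and the rate that each user sends to it.

We prove that on parallel servers, Shenker's Fair Share discipline makes the Nash equilibrium unique and socially optimal, for any number of users and any feasible demands. It is the only anonymous, monotone and continuously differentiable discipline that always admits an optimal equilibrium, even on two servers.

We then classify all acyclic networks whose links may be servers or fixed delays, with additive link costs. Suppose that the network consists of series-parallel blocks, each of which two origin–destination pairs share entirely or not at all. Then Fair Share equilibria exist and are all optimal. On every other network, every discipline under which a user's cost is convex in its own rate has Price of Anarchy $\Omega(\sqrt{\log n})$ with $n$ users, even if it discriminates among users or idles. For work-conserving convex disciplines the bound is $\Omega(\log n)$, and it is $\Omega(n^{1/3})$ on a network with six links and one origin–destination pair.

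**Keywords:** Resource allocation, Tragedy of the commons, Price of anarchy, Fair Share, Serial cost sharing, Series-parallel networks

## 1. Introduction

In many distributed systems, independent dispatchers send jobs to a common pool of servers. A dispatcher accounts for the delay of its own jobs and ignores the delay that they cause to others. As a result, fast servers receive too much load and slow servers too little [2]. The loss is measured by the Price of Anarchy (PoA), the worst ratio of the cost of a Nash equilibrium (NE) to the optimal cost. With $n$ users and first-come-first-served (FCFS) $M/M/1$ servers, the PoA is of order $\sqrt n$ [4].

Kishor and Niyogi [1] study this concentration of load as a Tragedy of the Commons (ToC) and propose to multiply each server's delay by a penalty factor. For identical users, they show that the penalty moves load toward slower servers. Their guarantee on the cost is conditional, and they leave open both the choice of the penalty and the case of unequal users.

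Their goal is a decentralized remedy that works whoever the users are. Fixed penalty factors cannot meet this goal, as we show in Section 4, because the right factors depend on how the traffic is divided among users. A server does have another instrument, namely the order in which it serves jobs. Reordering exponential jobs leaves the mean queue length unchanged, but it decides whose jobs wait.

This raises three questions. Can a local scheduling rule make selfish allocation optimal? Which rules do so? On which networks is it possible?

### 1.1. Our Contribution

Throughout, a *discipline* is a rule that depends only on the server's speed and on the rates that the users send to that server. Our results are the following.

▷ Penalty factors that are fixed before the users are known leave a PoA of at least $k^{1/3}/4$ on a system of $k+1$ parallel servers (Theorem 1).

▷ Under the Fair Share discipline of Shenker [5], the game on parallel servers has a unique NE, which is socially optimal and has a closed form for arbitrary feasible demands. Existence and optimality extend to all *block series-parallel* networks, defined in Section 3.3 (Theorem 2 and Corollary 1).

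▷ Among anonymous, monotone and continuously differentiable disciplines, only Fair Share admits an optimal NE in every two-server instance (Theorem 3).

▷ On every acyclic network that is not block series-parallel, every convex discipline has a PoA that tends to infinity with $n$ (Theorem 6). Here *convex* means that each user's cost is convex in its own rate. Thus, on each acyclic network, the best PoA that convex disciplines can guarantee for all $n$ is either $1$ or infinite.

▷ For work-conserving convex disciplines, the loss is polynomial on small networks. It is $\Omega(\sqrt n)$ when all blocks are series-parallel but two of them overlap (Theorem 4). It is $\Omega(n^{1/3})$ on a six-link network in which all users have the same origin and destination (Theorem 7).

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 treats fixed penalties. Section 5 proves that Fair Share is optimal, and Section 6 proves the characterization. Section 7 gives the lower bounds and the classification of networks. Section 8 concludes.

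## 2. Related Work

Bell and Stidham [2] compared selfish and optimal routing to parallel queues. For infinitesimal users, Haviv and Roughgarden [3] proved that the PoA is at most the number of servers and that this is tight. Orda, Rom and Shimkin [7] studied the game with finitely many users who split their traffic. For $n$ such users, Ayesta, Brun and Prabhu [4] placed the PoA between $n/(2\sqrt n-1)$ and $\sqrt n$. In these load balancing models, as in [1], all users of a server see the same mean delay.

Fair Share is due to Shenker [5] and coincides with the serial cost sharing rule of Moulin and Shenker [6]. In their setting, users choose how much to send to a single resource. Shenker characterized Fair Share by fairness and stability properties within essentially the class of disciplines that we use in Section 6. He also showed that no discipline guarantees efficiency in that setting. The resulting efficiency loss is studied in [8, 9, 10, 11]. Our users have fixed demands and choose where to send them, and exact efficiency then becomes possible.

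The closest result is that of Christodoulou, Gkatzelis, Latifian and Sgouritsa [12]. They consider unit-size users who each choose one path. For convex costs and common terminals, they show that charging users according to one global priority order gives PoA $1$ on series-parallel graphs. They also prove polynomial lower bounds for the classes of acyclic and multicast games, even against protocols that know the network. Their positive result treats identical users differently and requires all links to agree on a ranking. Ours is anonymous and allows arbitrary splittable demands, and the rule is unique in its class. Our lower bounds concern rules that do not know the network, but they hold on every fixed network outside the positive class and use only $M/M/1$ and constant delays.

Local rules that improve equilibria are known as coordination mechanisms [13]. For infinitesimal users, the instruments studied include added delays [14], redistributed delays [15], demand-independent tolls [16] and priced priority [17]. For a single observable queue, Hassin [18] observed that a customer who stays last imposes no externality and therefore acts in the social interest. Scarsini and Shmaya [19] characterized the optimal regimes in that model. The notion of a last user in Section 6 is the analogue of Hassin's idea.

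Finally, we use classical facts about series-parallel networks [20, 21, 22]. Related conditions on the network govern Braess's paradox, both for one pair of terminals [23] and, through coinciding blocks, for several pairs [24].

## 3. Preliminaries

### 3.1. Distributed Resource Allocation Model

A *network* $\mathcal N$ is a finite directed acyclic multigraph together with a nonempty set of origin–destination pairs. The two vertices of each pair are distinct and joined by a path. An *instance* on $\mathcal N$ makes each link $e$ one of the following:

- a *server* of speed $\mu_e>0$, with cost $C_e(\lambda)=\lambda/(\mu_e-\lambda)$ at load $\lambda<\mu_e$;
- a *delay line* of delay $p_e\ge0$, with cost $C_e(\lambda)=p_e\lambda$.

In both cases, $C_e$ is the mean number of jobs on the link.

The instance also gives each user $i\in[n]$ one of the pairs and a demand $\phi_i>0$. A strategy of user $i$ is a flow $x_i=(x_{ie})_e$ of value $\phi_i$ between its terminals. Thus $x_{ie}$ is a rate, not a fraction. The load of link $e$ is $\lambda_e=\sum_i x_{ie}$. A profile $X=(x_1,\dots,x_n)$ is *feasible* if $\lambda_e<\mu_e$ at every server. We consider only instances that have a feasible profile. The model of [1] is the case of parallel servers between one origin and one destination.

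Write $|z|=\sum_i z_i$ and $\Delta_\mu=\{z\in\mathbb R_{\ge0}^n:|z|<\mu\}$. The notation $z>0$ means that every coordinate is positive.

**Definition 1 (Discipline).** A discipline assigns to each speed $\mu$ a map $q=q^\mu:\Delta_\mu\to\mathbb R^n$ such that
$$
q_i(z)\ge \frac{z_i}{\mu},\qquad q_i(z)=0\ \text{ if } z_i=0,\qquad \sum_i q_i(z)\ge\frac{|z|}{\mu-|z|}. \tag{1}
$$
The discipline is

- *work-conserving* if the last inequality is always an equality;
- *anonymous* if permuting the coordinates of $z$ permutes those of $q(z)$ in the same way;
- *monotone* if each $q_i$ is nondecreasing in every coordinate;
- *smooth* if $q$ is continuously differentiable on $\Delta_\mu$, including the faces $z_i=0$;
- *convex* if each $q_i$ is convex in $z_i$.

Here $q_i(z)$ is the mean number of user $i$'s jobs at a server that receives the rates $z$. The inequalities in (1) hold because every job must be served and because idling can only lengthen the queue. FCFS has $q_i(z)=z_i/(\mu-|z|)$ and has all five properties. A fixed preemptive priority order has all of them except anonymity.

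The cost of user $i$ is
$$
Q_i(X)=\sum_{\text{servers }e}q_i^{\mu_e}(x_{1e},\dots,x_{ne})+\sum_{\text{delay lines }e}p_e x_{ie}.
$$
By Little's law, $Q_i/\phi_i$ is its mean response time. For parallel servers with Poisson arrivals, this expression is exact. For servers in series, additivity of the link costs is the usual modeling convention of routing games [7], and we adopt it.

**Definition 2 (Nash equilibrium).** A feasible profile is an NE if no user can lower its cost by a unilateral change that keeps the profile feasible.

### 3.2. Centralized Resource Allocation Model

Let $\mathrm{OPT}$ be the minimum of $\sum_eC_e(\lambda_e)$ over feasible profiles. By (1), the social cost $Q(X)=\sum_iQ_i(X)$ is at least $\mathrm{OPT}$. We call $X$ *optimal* if $Q(X)=\mathrm{OPT}$.

**Definition 3 (Price of Anarchy).** $\mathrm{PoA}_n(\mathcal N,q)$ is the supremum of $Q(X)/\mathrm{OPT}$ over all $n$-user instances on $\mathcal N$ with $\mathrm{OPT}>0$ and all their equilibria $X$.

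A flow *uses* a path if it is positive on every link of that path. We apply the following standard condition both to a user's problem and to the centralized problem.

**Fact 1.** *Let the $g_e$ be convex functions on intervals $[0,b_e)$, and let $f$ be a flow between two terminals with $f_e<b_e$. Give link $e$ a length equal to the right derivative of $g_e$ at $f_e$. If $f$ uses only shortest paths, then it minimizes $\sum_eg_e(f_e)$ among flows of the same value. If the $g_e$ are differentiable, the converse also holds.*

**Proof.** A flow decomposes into paths that it uses. If these are shortest, then $f$ minimizes the linearized cost, and convexity makes it a minimizer of the true cost. Conversely, in the differentiable case, moving a small amount from a used path to a shorter path lowers the cost. $\square$

### 3.3. Block Series-Parallel Networks

A two-terminal graph is *series-parallel* if it is a single link, or a series or parallel composition of two series-parallel graphs.

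Let $G[u,v]$ denote the union of all directed paths from $u$ to $v$. For a pair $(o,t)$, let $o=v_0,v_1,\dots,v_r=t$ be the vertices that lie on every $o$–$t$ path, in order. The graphs $G[v_{h-1},v_h]$ are the *blocks* of the pair. The $o$–$t$ paths are exactly the concatenations of one path through each block.

**Definition 4.** A network is *block series-parallel* if all blocks of all its pairs are series-parallel and no two distinct blocks share a link.

Parallel servers form such a network, as does every series-parallel graph with its two terminals as the only pair. Different pairs may have a whole block in common.

**Fact 2** ([20, 21]). *Consider a two-terminal acyclic graph in which every link lies on a path between the terminals. If it is not series-parallel, then it contains a subdivided Wheatstone graph. That is, it has distinct vertices $u,a,b,v$ joined by five internally disjoint directed paths $u\to a$, $u\to b$, $a\to b$, $a\to v$ and $b\to v$.*

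## 4. Inefficiency of Fixed Penalties

In the mechanism of [1], the servers are parallel and FCFS, and user $i$ minimizes $\sum_jw_jx_{ij}/(\mu_j-\lambda_j)$ with weights $w_j=1+\sigma_j$. The penalties are not counted in the social cost. We allow arbitrary positive weights.

**Theorem 1.** *Take one server of speed $\mu_0=1$ and $k$ servers of speed $k^{-2}$, and fix weights $w_0,\dots,w_k>0$. The supremum of the equilibrium cost ratio over all instances with identical users is at least $k^{1/3}/4$.*

**Proof.** Scale the weights so that $w_0=1$, and let $\bar w$ be the mean of $w_1,\dots,w_k$. For $\alpha>\max_jw_j/\mu_j$, let $d_j\in(0,\mu_j)$ solve
$$
w_j\Big(\frac1{d_j}+\frac{\mu_j-d_j}{n\,d_j^2}\Big)=\alpha .
$$
By Fact 1, the profile in which each of $n$ users sends $(\mu_j-d_j)/n$ to server $j$ is an NE for the corresponding demands.

Put $\delta=\sum_jd_j$ and note that $\sum_j\sqrt{\mu_j}=2$. For small $\delta$, the same total load can be routed with spare capacities $\delta\sqrt{\mu_j}/2$, at cost at most $4/\delta$. The cost ratio is therefore at least
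$$
\frac\delta4\Big(\sum_j\frac{\mu_j}{d_j}-k-1\Big).
$$

First let $n=2$ and $\alpha\to\infty$. Then $d_j\sim\sqrt{w_j\mu_j/(2\alpha)}$, and the bound tends to
$$
\frac14\Big(\sum_j\sqrt{w_j\mu_j}\Big)\Big(\sum_j\sqrt{\mu_j/w_j}\Big)\ge\frac1{4k}\sum_{j=1}^kw_j^{-1/2}\ge\frac1{4\sqrt{\bar w}}.
$$
Next let $n\to\infty$, so that $d_j\to w_j/\alpha$, and then let $\alpha\to\infty$. The bound tends to $\frac14(\sum_jw_j)(\sum_j\mu_j/w_j)\ge k\bar w/4$. Finally, $\max\{\bar w^{-1/2},k\bar w\}\ge k^{1/3}$. $\square$

## 5. Solution to the ToC: Fair Share Scheduling

### 5.1. The Fair Share Discipline

Consider a server with cost $C$ that receives the rates $z$. Each job of user $i$ draws a label uniformly from $[0,z_i]$, and the server always works on the job with the smallest label. Jobs with label at most $u$ arrive at rate
$$
S(u)=\sum_k\min\{z_k,u\}
$$
and form an $M/M/1$ queue of their own. A job with label $u$ therefore has mean response time $C'(S(u))$.

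**Definition 5 (Fair Share [5, 6]).** Fair Share is the discipline
$$
q_i(z)=\int_0^{z_i}C'(S(u))\,du. \tag{2}
$$

Since $S'(u)$ is the number of users with $z_k>u$, we have $\sum_iq_i(z)=C(|z|)$. For $u<z_i$, the value $S(u)$ does not depend on $z_i$. Hence
$$
\frac{\partial q_i}{\partial z_i}=C'\Big(\sum_k\min\{z_k,z_i\}\Big),\qquad
\frac{\partial q_i}{\partial z_k}=\int_{\min\{z_k,z_i\}}^{z_i}C''(S(u))\,du\quad(k\ne i). \tag{3}
$$
Thus Fair Share is work-conserving, anonymous, monotone, smooth and convex. On a delay line, formula (2) gives the correct cost $p_ez_i$, so we may use it on every link.

### 5.2. Characterizing the Nash Equilibrium

By (3), the largest user of a link faces exactly the marginal social cost of that link. The next lemma shows that, in equilibrium, this property survives series and parallel composition.

**Lemma 1.** *Let $x_1,\dots,x_n$ be a feasible family of flows of values $y_1,\dots,y_n\ge0$ between the terminals of a series-parallel graph $H$. Define the link lengths*
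$$
m_{ie}=C_e'\Big(\sum_k\min\{x_{ke},x_{ie}\}\Big),\qquad c_e=C_e'(\lambda_e).
$$
*Let $\alpha_i$ and $\gamma$ be the distances between the terminals under $(m_{ie})_e$ and $(c_e)_e$, respectively. Suppose that every path used by $x_i$ has $m_i$-length $\alpha_i$, for every $i$. Then:*

1. *$y_i\le y_k$ implies $\alpha_i\le\alpha_k$;*
2. *$\max_i\alpha_i=\gamma$;*
3. *every path used by $\lambda$ has $c$-length $\gamma$;*
4. *if all links are servers, then $\alpha_i\le\alpha_k$ implies $x_i\le x_k$ on every link.*

**Proof.** We use induction on $H$. For a single link, the claims hold because $S$ is strictly increasing on $[0,\max_ky_k]$, with final value $\lambda_e$, and $C_e'$ is nondecreasing. For a server, $C_e'$ is strictly increasing, which gives claim 4.

Now let $H$ be composed of $H_1$ and $H_2$, and mark the quantities of $H_h$ with a superscript $h$. A path used by $x_i$ in $H_h$ is, or extends to, a path used by $x_i$ in $H$. Hence both parts satisfy the hypothesis.

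*Series composition.* Here $y_i^h=y_i$, $\alpha_i=\alpha_i^1+\alpha_i^2$ and $\gamma=\gamma^1+\gamma^2$. Claims 1 and 3 follow by addition. By claim 1, a user with the largest $y_i$ maximizes both $\alpha_i^1$ and $\alpha_i^2$, which gives claim 2.

For claim 4, the inequality $\alpha_i\le\alpha_k$ gives $\alpha_i^h\le\alpha_k^h$ in at least one part. There $x_i\le x_k$, so $y_i\le y_k$. Claims 1 and 4 in the other part then give $x_i\le x_k$ there as well.

*Parallel composition.* Here $y_i=y_i^1+y_i^2$, $\alpha_i=\min_h\alpha_i^h$ and $\gamma=\min_h\gamma^h$. Moreover,
$$
y_i^h>0\ \Longrightarrow\ \alpha_i^h=\alpha_i. \tag{4}
$$

For claim 1, suppose that $\alpha_i>\alpha_k$. In a part with $\alpha_k^h=\alpha_k$ we have $\alpha_i^h>\alpha_k^h$, and so $y_i^h>y_k^h$. At least one part is of this kind. In any other part, $y_k^h=0$ by (4). Therefore $y_i>y_k$.

Claims 2 and 3 are immediate if there is no flow, since then $m_{ie}=c_e$. Otherwise, put $\alpha=\max_i\alpha_i$. In both parts, $\gamma^h=\max_i\alpha_i^h\ge\alpha$. If $H_h$ carries flow, choose a user $k$ with the largest $y_k^h$. Claims 1 and 2 in $H_h$, together with (4), give
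$$
\gamma^h=\alpha_k^h=\alpha_k\le\alpha .
$$
So every part that carries flow has $\gamma^h=\alpha=\gamma$. This proves claims 2 and 3.

For claim 4, let $\alpha_i\le\alpha_k$. If $y_i^h>0$, then $\alpha_i^h=\alpha_i\le\alpha_k\le\alpha_k^h$, and claim 4 applies in $H_h$. If $y_i^h=0$, then $x_i$ vanishes on $H_h$. $\square$

To construct an equilibrium, we need the known fact that optimal flows in series-parallel graphs can be chosen to grow with the demand (see [22, 12]). We include the short proof.

**Lemma 2.** *Let $f$ be a minimum-cost flow of value $s$ in a series-parallel graph, and let $s'\ge s$ be a feasible value. Then some minimum-cost flow $f'$ of value $s'$ satisfies $f'\ge f$.*

**Proof.** We again use induction. Single links and series compositions are immediate.

For a parallel composition, let $F_h$ be the minimum cost in $H_h$ as a function of the flow value. This function is convex. Let $(s_1,s_2)$ be the split of $f$, and let $(s_1',s_2')$ be an optimal split of $s'$. Suppose, say, that $\delta=s_1-s_1'>0$. Then $s_2'-\delta\ge s_2$. Optimality of $f$ and convexity give
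$$
F_1(s_1)-F_1(s_1')\le F_2(s_2+\delta)-F_2(s_2)\le F_2(s_2')-F_2(s_2'-\delta).
$$
Hence the split $(s_1,s_2'-\delta)$ is also optimal. In all cases, some optimal split of $s'$ dominates $(s_1,s_2)$, and we apply the induction hypothesis to each part. $\square$

**Theorem 2.** *Under Fair Share, every instance on a block series-parallel network has an NE, and every NE is optimal. If all links are servers, the NE is unique.*

**Proof.** A user chooses its flows through its blocks independently, and distinct blocks share no link. Both the game and the centralized problem therefore decompose over the blocks. It suffices to treat one series-parallel block, giving demand zero to the users who do not cross it. Order the demands as $0\le\phi_1\le\dots\le\phi_n$, and put
$$
s_0=0,\qquad s_i=\phi_1+\dots+\phi_{i-1}+(n-i+1)\phi_i. \tag{5}
$$
These numbers are nondecreasing, and $s_n$ is the total demand.

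*Optimality.* By (3) and Fact 1, an NE satisfies the hypothesis of Lemma 1. By claim 3 and Fact 1, its load vector minimizes $\sum_eC_e(\lambda_e)$. Since Fair Share is work-conserving, the NE is optimal.

*Existence.* Lemma 2 gives minimum-cost flows $0=f^0\le f^1\le\dots\le f^n$ of values $s_0,\dots,s_n$. Define
$$
x_i=\sum_{k=1}^i\frac{f^k-f^{k-1}}{n-k+1}. \tag{6}
$$
With $\phi_0=0$, we have $s_k-s_{k-1}=(n-k+1)(\phi_k-\phi_{k-1})$, so $x_i$ is a flow of value $\phi_i$. Also $x_1\le\dots\le x_n$, and therefore
$$
\sum_k\min\{x_k,x_i\}=x_1+\dots+x_{i-1}+(n-i+1)x_i=f^i. \tag{7}
$$
In particular the load is $f^n$, so the profile is feasible. By (3), the marginal cost of user $i$ on link $e$ is $C_e'(f_e^i)$. Every path used by $x_i$ is used by $f^i$, and is therefore shortest for these lengths. By Fact 1, the profile is an NE.

*Uniqueness.* Suppose that all links are servers, and take any NE. Claims 1 and 4 of Lemma 1 give $x_1\le\dots\le x_n$. Equation (7) then defines a flow $f^i$ of value $s_i$ with the same support as $x_i$. Thus $f^i$ uses only paths that are shortest for the lengths $C_e'(f_e^i)$, and it has minimum cost. Strict convexity determines each $f^i$, and (7) then forces (6). $\square$

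For parallel servers, the minimum-cost flows are given by the square-root formula [2, 1]. Substituting it into (6) gives the equilibrium explicitly.

**Corollary 1.** *Consider parallel Fair Share servers and demands $\phi_1\le\dots\le\phi_n$ with $\sum_i\phi_i<\sum_j\mu_j$. Define $s_k$ by (5). Let $f_j^k=[\mu_j-t_k\sqrt{\mu_j}]_+$, where $t_k$ is chosen so that $\sum_jf_j^k=s_k$. Then (6) is the unique NE, and its loads $f^n$ are the socially optimal loads.*

**Example 1.** Let $\mu=(9,4)$ and $\phi=(1,7)$. Then $(s_1,s_2)=(2,8)$, $f^1=(2,0)$ and $f^2=(6,2)$. The equilibrium is $x_1=(1,0)$ and $x_2=(5,2)$. User 1 has marginal costs $9/49<1/4$ and stays on the fast server. User 2 has marginal cost $1$ on both servers, which is also their marginal social cost. The total cost is $3=\mathrm{OPT}$.

**Remark 1.** Let $F(s)$ be the minimum cost of a flow of value $s$ in a series-parallel graph. Evaluating (2) at the profile (6) gives
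$$
Q_i=\sum_{k=1}^i\frac{F(s_k)-F(s_{k-1})}{n-k+1}.
$$
This is the Fair Share formula for a single resource with cost $F$. The users are charged as if the whole system were one optimally managed server. In particular, users with equal demands have equal response times.

## 6. Characterization of the Optimal Discipline

In this section, $q$ is a monotone and smooth discipline with the following property.

> **(E)** Every $n$-user instance with two parallel servers has at least one optimal NE.

We do not assume that $q$ is convex or work-conserving. Fix a speed $\mu$. Write $C(\lambda)=\lambda/(\mu-\lambda)$ and $m_i=\partial q_i/\partial z_i$, and let $\mathbf e_i$ be the $i$th unit vector. We call user $i$ *last* at $z$ if $m_i(z)=C'(|z|)$.

**Lemma 3.** *At every $z>0$ in $\Delta_\mu$, some user is last. If user $i$ is last at $z$, then $\partial q_k/\partial z_i=0$ at $z$ for all $k\ne i$.*

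**Proof.** Give the users the demands $z$, and add a second server of speed $\nu$. Put $\nu_0=1/C'(|z|)$. By (1), an optimal NE has the unique cost-minimizing loads.

For $\nu=\nu_0$, these loads leave the second server empty. Property (E) then gives $\sum_kq_k(z)=C(|z|)$. This holds for all $z>0$, so
$$
m_i(z)+\sum_{k\ne i}\frac{\partial q_k}{\partial z_i}(z)=C'(|z|).
$$
By monotonicity, $m_i(z)\le C'(|z|)$, and the second claim follows.

For $\nu>\nu_0$, the optimal load $\delta$ of the second server is positive. It satisfies $C'(|z|-\delta)\ge1/\nu$, so $\delta\to0$ as $\nu\downarrow\nu_0$. Take an optimal NE, and let $y$ be its rate vector at the first server. Some user $i$ sends $\delta_i>0$ to the second server and pays at least $\delta_i/\nu$ there. Moving all of this traffic to the first server is feasible, so
$$
q_i(y+\delta_i\mathbf e_i)-q_i(y)\ge\delta_i/\nu .
$$
By the mean value theorem, $m_i(y')\ge1/\nu$ at a point $y'$ with $\|y'-z\|_1\le\delta$. Letting $\nu\downarrow\nu_0$ gives $\max_im_i(z)\ge C'(|z|)$. $\square$

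Let $U_k$ be the set of points $z>0$ of $\Delta_\mu$ at which $k$ is the only last user.

**Lemma 4.** *The sets $U_k$ are open, and their union is dense in $\Delta_\mu$. If $z\in U_k$, $\tau>0$ and $z+\tau\mathbf e_k\in\Delta_\mu$, then $z+\tau\mathbf e_k\in U_k$.*

**Proof.** By Lemma 3, $U_k$ is defined by the strict inequalities $m_i(z)<C'(|z|)$ for $i\ne k$. Hence it is open.

Suppose that two users $i\ne k$ are both last throughout an open box. By Lemma 3, $q_k$ does not depend on $z_i$ in that box, and so neither does $m_k$. But $m_k(z)=C'(|z|)$ is strictly increasing in $z_i$, a contradiction. The relatively closed set on which $i$ and $k$ are both last is therefore nowhere dense. There are finitely many such sets, so the union of the $U_k$ is dense.

If the final claim fails, let $\tau^*>0$ be the smallest $\tau$ for which it fails. Fix $i\ne k$ and $\tau<\tau^*$. The segment from $z$ to $z+\tau\mathbf e_k$ is a compact subset of $U_k$. Its translates by $\varepsilon\mathbf e_i$ also lie in $U_k$ when $|\varepsilon|$ is small. By Lemma 3, $q_i$ is constant along each translate, so
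$$
q_i(z+\varepsilon\mathbf e_i+\tau\mathbf e_k)=q_i(z+\varepsilon\mathbf e_i).
$$
Differentiate at $\varepsilon=0$, and then let $\tau\uparrow\tau^*$. This gives
$$
m_i(z+\tau^*\mathbf e_k)=m_i(z)<C'(|z|)<C'(|z|+\tau^*).
$$
Since $i\ne k$ was arbitrary, $z+\tau^*\mathbf e_k\in U_k$, a contradiction. $\square$

**Theorem 3.** *For every $n$, Fair Share is the only anonymous, monotone and smooth discipline with property (E).*

**Proof.** Fair Share has these properties by (3) and Theorem 2. Conversely, let $q$ have them. Call $z$ *bad* if $z\in U_k$ for some user $k$ with $z_k<\max_lz_l$.

*Step 1: If $0<s\le\mu$ and no point with $|z|<s$ is bad, then $q$ equals Fair Share on $\{|z|<s\}$.*

Let $|z|<s$, and let $i$ be any user with the largest rate at $z$. By Lemma 4, $z$ is a limit of points of total less than $s$ at which $i$ is strictly the largest and exactly one user is last. These points are not bad, so that user is $i$. By continuity, $i$ is last at $z$.

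Now let $z>0$ with $|z|<s$, and follow the path $z(u)=(\min\{z_k,u\})_k$ from $0$ to $z$. At each moment, the moving coordinates are the largest ones, so their users are last. By Lemma 3, apart from finitely many values of $u$,
$$
\frac{d}{du}q_i(z(u))=\begin{cases}C'(|z(u)|),&u<z_i,\\0,&u>z_i.\end{cases}
$$
Integrating gives (2). Continuity extends the identity to points with zero coordinates.

*Step 2: No point is bad.*

Suppose otherwise, and let $s<\mu$ be the infimum of $|z|$ over bad points. Choose bad points $z^r$, all in the same set $U_k$, that converge to a point $z^*$ with $|z^*|=s$.

We claim that $z_k^*=\max_lz_l^*$. This is trivial if $s=0$. If $s>0$, continuity along the sequence gives $m_k(z^*)=C'(s)$. On the other hand, Step 1, equation (3) and continuity give
$$
m_k(z^*)=C'\Big(\sum_l\min\{z_l^*,z_k^*\}\Big).
$$
Since $C'$ is strictly increasing, the claim follows.

Hence $\tau_r=\max_lz_l^r-z_k^r$ is positive and tends to $0$. For large $r$, the point $z^r+\tau_r\mathbf e_k$ lies in $\Delta_\mu$, and by Lemma 4 it lies in $U_k$. At this point, another user has the same rate as $k$. By anonymity, that user is also last, which contradicts the definition of $U_k$.

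Step 1 with $s=\mu$ now completes the proof. $\square$

**Remark 2.** Anonymity cannot be dropped. Suppose that all parallel servers give preemptive priority in the order $1,\dots,n$. Let $g^i$ be the optimal load vector for the demand $\phi_1+\dots+\phi_i$, with $g^0=0$. By Lemma 2 and Fact 1, the flows $x_i=g^i-g^{i-1}$ form an optimal NE. This is the splittable form of the construction in [12].

## 7. Quantifying Inefficiency on the Remaining Networks

We now fix an arbitrary convex discipline for $n$ users. It need not be anonymous, monotone, smooth or work-conserving. All servers in our constructions have speed $1$, so $C(\lambda)=\lambda/(1-\lambda)$ and $C(1-\eta)\le1/\eta$. For $z>0$, let $m_i(z)\ge0$ be the right derivative of $q_i$ in $z_i$. Define
$$
\kappa=\sup_{z>0}\frac{\sum_iq_i(z)}{C(|z|)}\ge1,\qquad W_z(L)=\sum_{i:\,m_i(z)>L}z_i .
$$
Work-conserving disciplines have $\kappa=1$. The quantity $W_z(L)$ is the traffic of those users whose marginal cost exceeds $L$.

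Each construction specifies a profile and verifies through Fact 1 that it is an NE. To *close* a link means to make it a delay line whose delay exceeds the marginal length of every path used in that profile. Paths through closed links can then be ignored. Open links are delay lines of delay $0$ unless stated otherwise.

**Lemma 5.** *On every network, $\mathrm{PoA}_n(\mathcal N,q)\ge\kappa$.*

**Proof.** Open a single path between one pair, place one server on it, and give the users the demands $z$. Sending everything along this path is an NE of cost $\sum_iq_i(z)$, while $\mathrm{OPT}\le C(|z|)$. $\square$

We may therefore assume that $\kappa<\infty$.

### 7.1. Marginal Costs at a Heavily Loaded Server

At load $1-d$, a server has cost about $1/d$ and marginal social cost $1/d^2$. The next two lemmas show that a convex discipline with moderate $\kappa$ cannot always show most of the traffic such a high marginal cost. Both rest on one inequality. Let $z^{(i)}$ be $z$ with its $i$th coordinate doubled. If $|z^{(i)}|<1$, convexity gives
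$$
z_i\,m_i(z)\le q_i(z^{(i)}). \tag{8}
$$

**Lemma 6.** *For $n\ge4$, there is $z>0$ in $\Delta_1$ with $C(|z|)\ge n/2$ and $|z|-W_z(16\kappa n)\ge1/8$.*

**Proof.** Let $k=\lfloor n/2\rfloor$ and $h=1/(n+k+2)\ge1/(2n)$. For $K\subseteq[n]$, let $z^K$ equal $2h$ on $K$ and $h$ elsewhere. Its total is $1-2h$ when $|K|=k$, and $1-h$ when $|K|=k+1$. By (8),
$$
\sum_{|K|=k}\ \sum_{i\notin K}h\,m_i(z^K)\le\sum_{|K'|=k+1}\ \sum_{i\in K'}q_i(z^{K'})\le\binom n{k+1}\frac\kappa h\le\binom nk\,2\kappa n .
$$
So some $K$ of size $k$ satisfies $\sum_{i\notin K}h\,m_i(z^K)\le2\kappa n$. The users outside $K$ have total rate $(n-k)h\ge1/4$. Among them, those with $m_i>16\kappa n$ have total rate at most $1/8$. Finally, $C(1-2h)=(n+k)/2\ge n/2$. $\square$

Lemma 6 controls a constant fraction of the traffic. For the Wheatstone graph, we need to control almost all of it.

**Lemma 7.** *Let $n\ge8^4$ and $d=n^{-1/4}$. There are $z>0$ with $1-4d\le|z|<1$ and $L\in[d^{-1},d^{-3/2}]$ such that*
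$$
L\,W_z(L)\le\frac{128\,\kappa}{d\ln n}.
$$

**Proof.** Let $\xi_1,\dots,\xi_n$ be independent, with $\Pr[\xi_i=2^r]=\frac78\,8^{-r}$ for $r=0,1,2,\dots$. Then $\mathbb E\xi_i=7/6$ and $\mathbb E\xi_i^2=7/4$. Put $Z_i=\frac{6(1-3d)}{7n}\xi_i$, so that
$$
\mathbb E|Z|=1-3d,\qquad\sum_i\mathbb EZ_i^2\le2/n .
$$
Let $A$ be the event that $1-4d\le|Z|\le1-2d$ and $\max_iZ_i\le d$. By the inequalities of Chebyshev and Markov, $A$ fails with probability at most $4/(nd^2)\le1/2$.

On $A$, we have $|Z^{(i)}|\le1-d$ for every $i$. The map $z\mapsto z^{(i)}$ is injective, and $\Pr[Z=z]=8\Pr[Z=z^{(i)}]$ for every $z$ in the support of $Z$. Hence (8) gives
$$
\mathbb E\Big[\mathbf 1_A\sum_iZ_i\,m_i(Z)\Big]\le8\,\mathbb E\Big[\mathbf 1_{\{|Z|\le1-d\}}\sum_iq_i(Z)\Big]\le\frac{8\kappa}d .
$$
Some outcome $z$ in $A$ therefore satisfies
$$
\int_0^\infty W_z(L)\,dL=\sum_iz_i\,m_i(z)\le\frac{16\kappa}d .
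$$
The integral of $1/L$ over $[d^{-1},d^{-3/2}]$ equals $\frac18\ln n$. If the claimed inequality failed throughout this interval, the integral of $W_z$ would exceed $16\kappa/d$. $\square$

### 7.2. Overlapping Blocks

**Theorem 4.** *Suppose that all blocks of $\mathcal N$ are series-parallel but two distinct blocks share a link. For $n\ge4$, every convex discipline satisfies $\mathrm{PoA}_n(\mathcal N,q)\ge\frac1{16}\sqrt{n/\kappa}$.*

**Proof.** We first find a link that one pair can bypass and another cannot.

Let the distinct blocks $B=G[u,v]$ and $B'=G[u',v']$ share the link $e=(a,b)$, and let them belong to the pairs $(o,t)$ and $(o',t')$. Then $(u,v)\ne(u',v')$. Reversing all links and pairs does not change the game, so we may assume that $u\ne u'$. After exchanging the two blocks if necessary, a fixed topological order satisfies
$$
u<u'\le a<b\le v .
$$
In particular, $B$ is not a single link. It is not a series composition either, because the middle vertex would lie on every $o$–$t$ path. So $B$ is a parallel composition of a part $B_1$ containing $e$ and a part $B_2$.

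Choose a $u$–$v$ path $R$ in $B_2$, an $o$–$t$ path $P$ through $e$, and an $o'$–$t'$ path $P'$ through $e$. No inner vertex $w$ of $R$ lies on $P$ or $P'$. Otherwise, $w$ and $e$ would lie on a common directed path, and hence on a common $u$–$v$ path. That path would contain links of both $B_1$ and $B_2$, which is impossible.

Close all links outside $P\cup P'\cup R$. The only link of $P\cup P'$ that leads from a vertex at most $a$ to a vertex greater than $a$ is $e$. Thus an open path between either pair that avoids $e$ contains a link of $R$, and hence all of $R$. Such a path misses $u'$, because $u<u'<v$ and $u'$ lies on $P'$. Every $o'$–$t'$ path visits $u'$, so every open $o'$–$t'$ path contains $e$. The pair $(o,t)$, in contrast, can bypass $e$ through $R$.

Now take $z$ from Lemma 6, and put $L=16\kappa n$. Make $e$ a server, and give one link of $R$ the delay $L$. User $i$ has demand $z_i$. Its pair is $(o,t)$ if $m_i(z)\le L$, and $(o',t')$ otherwise. By Fact 1, routing all traffic along $P$ and $P'$ is an NE. Its cost is at least $n/2$.

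The users of the pair $(o,t)$ have total demand at least $1/8\ge L^{-1/2}$. Diverting the amount $L^{-1/2}$ to $R$ shows that $\mathrm{OPT}\le2\sqrt L=8\sqrt{\kappa n}$. $\square$

### 7.3. Blocks That Are Not Series-Parallel

Fix $z>0$ in $\Delta_1$ and $L>0$. On the Wheatstone graph, make $ua$ and $bv$ servers, give $ub$ and $av$ the delay $L$, and give $ab$ the delay $0$. There are three paths: the *middle path* $uabv$ and the two *side paths* $uav$ and $ubv$. Define the demands and a profile $X(z,L)$ as follows.

- If $m_i(z)\le L$, user $i$ has demand $z_i$ and sends it along the middle path.
- If $m_i(z)>L$, user $i$ has demand $2z_i$ and sends $z_i$ along each side path.

Both servers receive exactly the vector $z$. For user $i$, the middle path has marginal length $2m_i(z)$, and each side path has marginal length $m_i(z)+L$. Every user therefore uses only shortest paths, and $X(z,L)$ is an NE. Its total demand is $|z|+W_z(L)$.

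**Theorem 5.** *If some block of $\mathcal N$ is not series-parallel, then every convex discipline satisfies $\mathrm{PoA}_n(\mathcal N,q)\ge\ln n/(2048\,\kappa)$.*

**Proof.** By Lemma 5, we may assume that $\ln n\ge2048\,\kappa$.

Let the block belong to the pair $(o,t)$. Take the subdivided Wheatstone graph of Fact 2, together with an $o$–$u$ path and a $v$–$t$ path. By acyclicity, these two paths are disjoint and meet the subdivided graph only at $u$ and $v$. Close all other links. On each of the five subdivided links, let one link carry the prescribed server or delay. The open network then behaves exactly as the Wheatstone graph.

Take $d$, $z$ and $L$ from Lemma 7, and write $W=W_z(L)$. The equilibrium $X(z,L)$ has cost at least
$$
2C(1-4d)\ge\frac1{4d}.
$$

To bound the optimum, put $\eta=L^{-1/2}$. Our assumption on $n$ gives $W\le1/16$, $\eta\le1/16$ and $|z|\ge1/2$. Send $W+\eta$ along each side path and the remaining $|z|-W-2\eta\ge0$ along the middle path. Divide this flow among the users in proportion to their demands. Each server then has load $|z|-\eta<1-\eta$, so
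$$
\mathrm{OPT}\le\frac2\eta+2L(W+\eta)=4\sqrt L+2LW\le\frac1d\Big(4n^{-1/16}+\frac{256\,\kappa}{\ln n}\Big)\le\frac{512\,\kappa}{d\ln n}.
$$
The last step uses $\ln n\le16\,n^{1/16}$. Dividing the two bounds proves the theorem. $\square$

### 7.4. The Dichotomy

**Theorem 6.** *Let $\mathcal N$ be an acyclic network whose links may be servers or delay lines.*

1. *If $\mathcal N$ is block series-parallel, then under Fair Share every instance has an NE, and $\mathrm{PoA}_n=1$ for every $n$.*
2. *Otherwise, every convex discipline has $\mathrm{PoA}_n\ge\sqrt{\ln n}/46$, and every work-conserving convex discipline has $\mathrm{PoA}_n\ge(\ln n)/2048$.*

**Proof.** Part 1 is Theorem 2. In part 2, the network satisfies the hypothesis of Theorem 4 or of Theorem 5. Since $\sqrt{n/\kappa}\ge(\ln n)/\kappa$, these theorems and Lemma 5 give
$$
\mathrm{PoA}_n\ge\max\Big\{\kappa,\ \frac{\ln n}{2048\,\kappa}\Big\}.
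$$
For $n<4$, Lemma 5 alone gives this inequality. The maximum is at least the geometric mean $\sqrt{(\ln n)/2048}$, and $\kappa=1$ in the work-conserving case. $\square$

The logarithmic bound is of asymptotic interest only. One additional link makes the growth polynomial.

**Theorem 7.** *Let $\mathcal N$ be the Wheatstone graph with an additional link $uv$ and the single pair $(u,v)$. For $n\ge4$, every work-conserving convex discipline satisfies $\mathrm{PoA}_n(\mathcal N,q)\ge n^{1/3}/24$.*

**Proof.** Take $z$ from Lemma 6, and put $L=16n$ and $\beta=\max_im_i(z)$. We use two instances.

In the first, keep the servers $ua$ and $bv$, close $ub$ and $av$, give $uv$ the delay $2\beta$, and use the demands $z$. Routing everything along the middle path is an NE of cost at least $n$. Diverting the amount $\min\{\beta^{-1/2},|z|\}$ to $uv$ gives cost at most $4\sqrt\beta$. Thus
$$
\mathrm{PoA}_n\ge\frac n{4\sqrt\beta}. \tag{9}
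$$

For the second, suppose that $\beta>L$. Start from $X(z,L)$, and give $uv$ the delay $\beta+L$. Choose a user with $m_i(z)=\beta$, add $1/16$ to its demand, and route this amount along $uv$. For this user, $uv$ ties with the side paths. For no user is it shorter than the paths already in use. The profile is therefore an NE, and its cost is at least $\beta/16$.

By Lemma 6, the total demand is
$$
|z|+W_z(L)+\tfrac1{16}\le2|z|-\tfrac1{16}<2-\tfrac1{16}.
$$
Dividing it equally between the side paths costs at most $64+2L\le48n$. Hence
$$
\mathrm{PoA}_n\ge\frac\beta{768\,n}. \tag{10}
$$
If $\beta\le L$, then (10) holds trivially. Multiplying the square of (9) by (10) gives $\mathrm{PoA}_n^3\ge n/12288>n/24^3$. $\square$

**Remark 3.** The two sides of the dichotomy have a common explanation. A work-conserving convex discipline cannot always make all users face the marginal social cost. On a block series-parallel network it is enough that the largest users face it, because they can make every adjustment that the optimum requires. On any other network, the users who face a high marginal cost can be left without a useful alternative, while the users who have one see no reason to take it.

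## 8. Conclusion and Future Work

On heterogeneous parallel $M/M/1$ servers, the ToC can be removed without payments or tuning. Fair Share makes the unique equilibrium optimal for arbitrary users, and no other anonymous, monotone and smooth discipline always admits an optimal equilibrium. Optimality extends to block series-parallel networks. On every other acyclic network, no convex discipline keeps the PoA bounded as the number of users grows.

Three questions remain. First, we have no upper bounds that match the growth rates in Section 7. Second, our lower bounds assume that a discipline is convex and does not know the rest of the network, and we do not know what can be gained by dropping either assumption. Third, a real server must estimate the users' rates, and it would be useful to know how estimation errors affect the equilibrium cost.
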